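# A short proof of mean-square stability for multitask diffusion adaptation over asynchronous networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The multitask diffusion LMS algorithm allows clusters of agents to estimate related parameter vectors even when agents and links fail at random. Nassif, Richard, Ferrari and Sayed analyzed its mean-square behavior through a weighted variance relation and a small step-size approximation. We give a simpler proof of their stability result, under their independence model and for regressors with finite fourth-order moments. Composing the updates in reverse order preserves the first two moments of the error and turns it into a geometrically convergent series. One inequality at a single node then yields explicit step-size conditions for both mean and mean-square stability. The mean-square condition is sharp in the worst case. With the transition matrix left untruncated, their transient and steady-state formulas follow as exact identities.**

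## I. Introduction

In a multitask network, each cluster of agents estimates its own parameter vector, and neighboring clusters cooperate through a regularizer. A diffusion LMS strategy for this problem was derived in [1]. Nassif, Richard, Ferrari and Sayed [2], [3] extended it to networks with random step-sizes and links. Their main result [2, Lemma 2] concerns sufficiently small step-sizes with a common mean. It states that the algorithm is mean-square stable if a certain $(NL)^2\times(NL)^2$ matrix $\mathcal F$ is stable, where $N$ is the number of agents and $L$ is the length of the parameter vectors.

Two kinds of argument are in use for such results. The first, followed in [1]–[3], vectorizes a weighted variance relation, evaluates its driving terms, and iterates it. The regularizer creates a cross term that involves the mean error, so stability in the mean must be established beforehand. Higher-order terms in the step-sizes are dropped from $\mathcal F$. The second kind bounds the error of each agent by means of Jensen's inequality and a model for the gradient noise. It was developed for single-task networks in [4] and for their asynchronous version in [5]. A related contraction argument treats synchronous multitask networks with a symmetric Laplacian [6]. Contraction also gives convergence to a stationary law for stochastic gradient descent [7] and its decentralized form [8].

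In this work, we prove the result of [2] without a variance relation, a cross term, a prior analysis of the mean, or any approximation. Under Assumption 1 below, stability of $\mathcal F$ implies mean-square stability for arbitrary step-sizes. This takes one telescoping identity. A separate short computation shows that $\mathcal F$ is stable whenever

$$\frac{\mathbb E\{\mu_k^2(i)\}}{\mathbb E\{\mu_k(i)\}}<\frac{2}{\kappa_k+2\eta}\qquad\text{for all }k.$$

Here $\mu_k(i)$ is the step-size of agent $k$, assumed to have positive mean, $\eta$ is the regularization strength, and $\kappa_k$ is a fourth-order moment constant of the regressors. The same computation gives the mean stability condition of [2]. Second moments are expanded only afterwards, to recover the performance formulas of [2].

The tools are classical. Reversing the order of random maps is the backward iteration of Letac [9] and of Diaconis and Freedman [10]. Our norm and our use of Jensen's inequality follow [4], [5], and conditions on the first two moments of the step-sizes appear in [5]. The constant $\kappa_k$ is familiar from least-squares stochastic approximation [11]. Inequality (10) is a mean-square form of the usual estimate for a sum of cocoercive operators [12]. Our contribution is to combine these tools into a short proof for the asynchronous multitask algorithm, with the explicit condition above.

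**Notation.** The symbol $\rho(\cdot)$ denotes the spectral radius, a matrix is stable if its spectral radius is less than one, and $\|v\|_\Sigma^2=v^\top\Sigma v$. For a random block vector $v=\mathrm{col}\{v_k\}$, we set

$$\|v\|_{\max}\triangleq\max_k\big(\mathbb E\|v_k\|^2\big)^{1/2}.$$

For deterministic vectors this is the block maximum norm, and we use the same symbol for the induced matrix norm. The block Kronecker product $X\otimes_bY$ has the blocks $X_{kk'}\otimes Y_{\ell\ell'}$ [13]. It is the Kronecker product with rows and columns reordered, so that $(X\otimes_bY)(X'\otimes_bY')=XX'\otimes_bYY'$. The matching vectorization is the linear map defined by $\mathrm{bvec}(uv^\top)=v\otimes_bu$.

## II. Multitask Diffusion over Asynchronous Networks

The $N$ nodes are partitioned into clusters. Node $k$ observes

$$d_k(i)=x_k^\top(i)w_k^\star+z_k(i),\tag{1}$$

where the unknown vector $w_k^\star\in\mathbb R^L$ is the same throughout each cluster. The regressor $x_k(i)$ has zero mean and covariance $R_{x,k}\succ0$. The noise $z_k(i)$ has zero mean and variance $\sigma_{z,k}^2$. From a deterministic initial condition, and with $\eta\ge0$, the algorithm of [2] computes

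$$\begin{cases}\psi_k(i+1)=w_k(i)+\mu_k(i)\big[d_k(i)-x_k^\top(i)w_k(i)\big]x_k(i)+\eta\mu_k(i)\displaystyle\sum_\ell\rho_{k\ell}(i)\big(w_\ell(i)-w_k(i)\big)\\[2mm] w_k(i+1)=\displaystyle\sum_\ell a_{\ell k}(i)\,\psi_\ell(i+1).\end{cases}\tag{2}$$

The step-sizes $\mu_k(i)\in[0,\mu_{\max,k}]$ and the nonnegative weights $a_{\ell k}(i)$ and $\rho_{k\ell}(i)$ are random. The weights vanish on inactive links and satisfy

$$\sum_\ell a_{\ell k}(i)=\sum_\ell\rho_{k\ell}(i)=1.$$

Moreover, $a_{\ell k}(i)=0$ unless $k$ and $\ell$ belong to the same cluster. No other property of the topology will be needed. We write $M(i)=\mathrm{diag}\{\mu_k(i)\}$, $A(i)=[a_{\ell k}(i)]$ and $P(i)=[\rho_{k\ell}(i)]$.

## III. Stochastic Performance Analysis

Let $w^\star=\mathrm{col}\{w_k^\star\}$ and $\widetilde w(i)=w^\star-\mathrm{col}\{w_k(i)\}$. Define

$$\mathcal A(i)=A(i)\otimes I_L,\qquad\mathcal M(i)=M(i)\otimes I_L,\qquad\mathcal Q(i)=(I_N-P(i))\otimes I_L,$$

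and $\mathcal R_x(i)=\mathrm{diag}\{x_k(i)x_k^\top(i)\}$. Since $\mathcal A^\top(i)w^\star=w^\star$, substituting (1) into (2) gives

$$\widetilde w(i+1)=f_i(\widetilde w(i)),\qquad f_i(v)\triangleq\mathcal B(i)v-g(i)+\eta r(i),\tag{3}$$

where

$$\mathcal B(i)\triangleq\mathcal A^\top(i)\big[I-\mathcal M(i)(\mathcal R_x(i)+\eta\mathcal Q(i))\big],\tag{4}$$

$$g(i)\triangleq\mathcal A^\top(i)\mathcal M(i)\,\mathrm{col}\{x_k(i)z_k(i)\},\qquad r(i)\triangleq\mathcal A^\top(i)\mathcal M(i)\mathcal Q(i)w^\star.\tag{5}$$

*Assumption 1: (Independence and stationarity)* The variables $M(i)$, $A(i)$, $P(i)$, $x_k(i)$ and $z_k(i)$, over all $k$ and $i$, are mutually independent. The first and second moments of $M(i)$, $A(i)$ and $P(i)$ do not depend on $i$. The law of $x_k(i)$ does not depend on $i$ and has finite fourth-order moments. ■

This is the model of [2] with two implicit requirements made explicit. Whiteness of the regressors is understood as independence over time, as it is in [3]. Fourth-order moments are needed for $\mathcal F$ to exist. The entries within $M(i)$, $A(i)$ or $P(i)$ may be dependent. The noise may also be merely uncorrelated in time: the error is affine in the noise, with coefficients independent of it, so its first two moments would be unchanged.

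Under Assumption 1, the affine maps $f_i$ are independent, and the first and second joint moments of their coefficients do not depend on $i$. We denote the means of $\mathcal A(i),\mathcal M(i),\mathcal Q(i),\mathcal R_x(i),\mathcal B(i),r(i)$ by the same symbols without the time index. We also set $\bar\mu_k=\mathbb E\{\mu_k(i)\}$ and $m(i)=\mathbb E\{\widetilde w(i)\}$.

### A. One-step contraction

In this subsection we drop the time index and write $H_k=x_kx_k^\top$. We only use the facts that $H_k$ is symmetric, has mean $R_{x,k}$, and satisfies

$$\mathbb E\{H_k^2\}\preceq\kappa_kR_{x,k}\tag{6}$$

for some $\kappa_k>0$. Such a constant exists because $R_{x,k}\succ0$. Let $\lambda_k$ be the smallest eigenvalue of $R_{x,k}$, and suppose that

$$\delta_k\triangleq2\bar\mu_k-(\kappa_k+2\eta)\,\mathbb E\{\mu_k^2\}>0\qquad\text{for all }k.\tag{7}$$

Let $v$ be independent of $(M,A,P,\mathcal R_x(i))$, with $\|v\|_{\max}\le1$. The bracket in (4) maps $v$ to the vector with blocks

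$$y_k=v_k-\mu_k(H_kv_k+\eta e_k),\qquad e_k\triangleq v_k-\bar v_k,\qquad\bar v_k\triangleq\sum_\ell\rho_{k\ell}v_\ell.\tag{8}$$

Let $\mathbb E'$ denote expectation with $v$ and $P$ held fixed, and put

$$q_k=v_k^\top R_{x,k}v_k+\tfrac\eta2\|e_k\|^2.$$

The identity $2v_k^\top e_k=\|e_k\|^2+\|v_k\|^2-\|\bar v_k\|^2$ gives

$$2\,\mathbb E'\{v_k^\top(H_kv_k+\eta e_k)\}=2q_k+\eta\big(\|v_k\|^2-\|\bar v_k\|^2\big).\tag{9}$$

The Cauchy–Schwarz inequality and (6) give

$$\mathbb E'\|H_kv_k+\eta e_k\|^2\le(\kappa_k+2\eta)\,\mathbb E'\Big\{\tfrac1{\kappa_k}\|H_kv_k\|^2+\tfrac\eta2\|e_k\|^2\Big\}\le(\kappa_k+2\eta)\,q_k.\tag{10}$$

When $\|y_k\|^2$ is expanded, the multiples of $q_k$ in (9) and (10) combine into $-\delta_kq_k$. Since $q_k\ge\lambda_k\|v_k\|^2$, we obtain

$$\mathbb E'\|y_k\|^2\le(1-\eta\bar\mu_k-\delta_k\lambda_k)\|v_k\|^2+\eta\bar\mu_k\|\bar v_k\|^2.\tag{11}$$

This computation is valid for any two vectors $v_k$ and $\bar v_k$. Taking $\bar v_k=0$ shows that the first coefficient in (11) is nonnegative.

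By Jensen's inequality and independence,

$$\mathbb E\|\bar v_k\|^2\le\sum_\ell\mathbb E\{\rho_{k\ell}\}\,\mathbb E\|v_\ell\|^2\le1.$$

Hence $\mathbb E\|y_k\|^2\le1-\delta_k\lambda_k$. The same use of Jensen's inequality shows that the combination step $y\mapsto\mathrm{col}\{\sum_\ell a_{\ell k}y_\ell\}$ does not increase $\|\cdot\|_{\max}$. We have proved the following.

*Lemma 1: (Contraction)* Under Assumption 1 and condition (7), every square-integrable $v$ that is independent of the variables at time $i$ satisfies

$$\|\mathcal B(i)v\|_{\max}\le\gamma\|v\|_{\max},\qquad\gamma\triangleq\max_k\sqrt{1-\delta_k\lambda_k}<1.\tag{12}$$

The same holds if $x_k(i)x_k^\top(i)$ is replaced by any symmetric matrix $H_k$, independent of the other variables, that has mean $R_{x,k}$ and satisfies (6). ■

### B. Mean behavior analysis

By independence, the expectation of (3) is

$$m(i+1)=\mathcal B\,m(i)+\eta r,\qquad\mathcal B=\mathcal A^\top\big[I-\mathcal M(\mathcal R_x+\eta\mathcal Q)\big].\tag{13}$$

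The matrix $\mathcal B$ is the special case of (4) in which every variable is replaced by its mean. For the constant matrix $H_k=R_{x,k}$, inequality (6) holds with the constant $\rho(R_{x,k})$. Condition (7) then becomes (14) below, and Lemma 1 gives $\|\mathcal B\|_{\max}<1$.

*Lemma 2: (Mean stability)* Under Assumption 1, suppose that

$$0<\bar\mu_k<\frac2{\rho(R_{x,k})+2\eta}\qquad\text{for all }k.\tag{14}$$

Then, for every initial condition,

$$m(\infty)\triangleq\lim_{i\to\infty}m(i)=\eta(I-\mathcal B)^{-1}r.\tag{15}$$

■

For equal $\bar\mu_k$, this is [2, Lemma 1]. It is not used in the proof of the next theorem.

### C. Mean-square behavior analysis

As in [2], the algorithm is called mean-square stable if $\mathbb E\|\widetilde w(i)\|_\Sigma^2$ has a finite limit for every initial condition and every $\Sigma\succeq0$. Define

$$\mathcal F\triangleq\mathbb E\{\mathcal B(i)\otimes_b\mathcal B(i)\},\qquad\Phi(i)\triangleq\mathcal B(0)\mathcal B(1)\cdots\mathcal B(i-1).\tag{16}$$

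Independence gives $\mathcal F^i=\mathbb E\{\Phi(i)\otimes_b\Phi(i)\}$. The entries of $\mathcal F^i$ are therefore the expectations of all products of two entries of $\Phi(i)$. By Cauchy–Schwarz, the largest modulus is attained at a square:

$$\varphi(i)\triangleq\max_{p,q}\big|[\mathcal F^i]_{pq}\big|=\max_{p,q}\mathbb E\big\{[\Phi(i)]_{pq}^2\big\}.\tag{17}$$

The error is $\widetilde w(i)=f_{i-1}\circ\cdots\circ f_0(\widetilde w(0))$. We compose the same maps in the opposite order:

$$\overleftarrow w(i)\triangleq f_0\circ\cdots\circ f_{i-1}(\widetilde w(0)).\tag{18}$$

If $v$ is independent of the affine map $f_j$, the first two moments of $f_j(v)$ are determined by those of $v$, through a rule that does not depend on $j$. Both compositions apply this rule $i$ times. Thus $\overleftarrow w(i)$ and $\widetilde w(i)$ have the same first two moments.

The increments of the reversed sequence are

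$$\overleftarrow w(i+1)-\overleftarrow w(i)=\Phi(i)\big[f_i(\widetilde w(0))-\widetilde w(0)\big].\tag{19}$$

The bracket is independent of $\Phi(i)$, and its mean-square norm is a finite constant $c$ that does not depend on $i$. The increment therefore has mean-square norm at most $c\,(NL)^2\varphi(i)$.

If $\mathcal F$ is stable, then $\varphi(i)$ decays geometrically. By the triangle inequality, $\overleftarrow w(i)$ converges in mean square at a geometric rate. Its first two moments, which are those of $\widetilde w(i)$, converge as well. Changing $\widetilde w(0)$ by a vector $v$ changes $\overleftarrow w(i)$ by $\Phi(i)v$, which tends to zero in mean square. Also $\mathcal B^i=\mathbb E\{\Phi(i)\}\to0$, so (13) yields (15).

Finally, suppose that (7) holds. Applying Lemma 1 $i$ times to a coordinate vector gives $\varphi(i)\le\gamma^{2i}$. Hence $\rho(\mathcal F)\le\gamma^2$ by (17). This completes the proof of the main result.

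*Theorem 1: (Mean-square stability)* Let Assumption 1 hold.

1. If $\mathcal F$ is stable, then algorithm (2) is mean-square stable. The first two moments of $\widetilde w(i)$ converge geometrically to limits that do not depend on the initial condition, and the limiting mean is (15).
2. If (7) holds, then $\rho(\mathcal F)\le\gamma^2<1$. In particular, since $\mathbb E\{\mu_k^2(i)\}\le\mu_{\max,k}\bar\mu_k$, the conclusions of part 1 hold whenever

$$\bar\mu_k>0\quad\text{and}\quad\mu_{\max,k}<\frac2{\kappa_k+2\eta}\qquad\text{for all }k.\tag{20}$$

■

Part 1 is [2, Lemma 2] without the requirement that the step-sizes be small or have equal means. Part 2 shows that, for small step-sizes with positive means, no hypothesis on $\mathcal F$ is needed. The theorem therefore also covers the reading of [2, Lemma 2] in which $\mathcal F$ stands for its truncation.

We now recover the performance formulas by the usual expansion. Let $s(i)=\mathbb E\{\widetilde w(i)\otimes_b\widetilde w(i)\}$. For a symmetric matrix $\Sigma$ and $\sigma=\mathrm{bvec}(\Sigma)$, set

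$$\zeta(i)\triangleq\mathbb E\|\widetilde w(i)\|_\Sigma^2=\sigma^\top s(i).$$

Take the product of (3) with itself. The terms that are linear in $g(i)$ have zero mean, so

$$s(i+1)=\mathcal Fs(i)+g_b+\eta^2r_b+2\eta K_s\,m(i).\tag{21}$$

Here $K_s$ is the average of $K\triangleq\mathbb E\{\mathcal B(i)\otimes_br(i)\}$ and $\mathbb E\{r(i)\otimes_b\mathcal B(i)\}$. Write $\mathcal X_{\rm I}=\mathbb E\{\mathcal X(i)\otimes_b\mathcal X(i)\}$ for $\mathcal X=\mathcal A,\mathcal M,\mathcal Q$. Factoring the expectations over independent variables gives the coefficients of [2]:

$$\begin{aligned}g_b&\triangleq\mathbb E\{g(i)\otimes_bg(i)\}=\mathcal A_{\rm I}^\top\mathcal M_{\rm I}\,\mathrm{bvec}\big(\mathrm{diag}\{\sigma_{z,k}^2R_{x,k}\}\big),\\ r_b&\triangleq\mathbb E\{r(i)\otimes_br(i)\}=\mathcal A_{\rm I}^\top\mathcal M_{\rm I}\mathcal Q_{\rm I}\,\mathrm{bvec}(w^\star w^{\star\top}),\\ K&=\mathcal A_{\rm I}^\top\Big[I\otimes_b\mathcal M\mathcal Qw^\star-\mathcal M_{\rm I}\big(\mathcal R_x\otimes_b\mathcal Qw^\star+\eta\mathcal Q_{\rm I}(I\otimes_bw^\star)\big)\Big].\end{aligned}\tag{22}$$

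Symmetry of $\Sigma$ gives $\sigma^\top K_s=\sigma^\top K$. The vector $\mathcal F^\top\sigma=\mathrm{bvec}(\mathbb E\{\mathcal B^\top(i)\Sigma\mathcal B(i)\})$ again represents a symmetric matrix. Therefore

$$\sigma^\top\mathcal F^jK_s=\sigma^\top\mathcal F^jK\qquad\text{for all }j\ge0.\tag{23}$$

Put $h(i)=(\mathcal F-I)s(i)+g_b+\eta^2r_b$. By (21),

$$s(i+1)-s(i)=h(i)+2\eta K_sm(i),\qquad h(i+1)=\mathcal Fh(i)+2\eta(\mathcal F-I)K_sm(i).$$

Solve the second recursion, substitute into the first, multiply by $\sigma^\top$, and use (23). This gives [2, Corollary 1].

*Corollary 1: (Transient behavior)* Under Assumption 1, for any step-sizes and all $i\ge0$,

$$\begin{aligned}\zeta(i+1)=\zeta(i)&-s^\top(0)(I-\mathcal F^\top)(\mathcal F^\top)^i\sigma+(g_b+\eta^2r_b)^\top(\mathcal F^\top)^i\sigma\\&+2\eta\,m^\top(i)K^\top\sigma+2\eta\,\Gamma(i)\sigma,\end{aligned}\tag{24}$$

where $\Gamma(0)=0$ and

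$$\Gamma(i+1)=\Gamma(i)\mathcal F^\top+m^\top(i)K^\top(\mathcal F^\top-I).\tag{25}$$

■

Passing to the limit in (21) and using (23) gives [2, Corollary 2].

*Corollary 2: (Steady-state behavior)* Under Assumption 1, suppose that the first two moments of $\widetilde w(i)$ converge, as they do when $\mathcal F$ is stable. Then

$$s^\top(\infty)(I-\mathcal F^\top)\sigma=\big(g_b+\eta^2r_b+2\eta K\,m(\infty)\big)^\top\sigma.\tag{26}$$

■

When $\mathcal F$ is stable, we may replace $\sigma$ by $(I-\mathcal F^\top)^{-1}\sigma=\sum_{j\ge0}(\mathcal F^\top)^j\sigma$, which also represents a symmetric matrix. The left-hand side of (26) then becomes $\zeta(\infty)$. The choice $\Sigma=I/N$ gives the network mean-square deviation (MSD), and block diagonal choices give the MSD of each cluster.

## IV. Sharpness and Small Step-Size Approximation

This section is not needed for the proofs above. It shows that condition (7) is sharp and bounds the effect of the truncation used in [2].

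### A. Sharpness of the step-size condition

Take two nodes, each forming its own cluster, with $L=1$, $w^\star=0$ and $\rho_{12}(i)=\rho_{21}(i)=1$. Let $x_k(i)=\pm\sqrt\kappa$ with equal probabilities, so that (6) holds with equality for $\kappa_k=\kappa$. Let both nodes use the same random step-size $\mu(i)$, with positive mean, and let the noise variances be positive.

The difference $\Delta(i)=\widetilde w_1(i)-\widetilde w_2(i)$ is multiplied at each step by $1-(\kappa+2\eta)\mu(i)$ and is driven by the noise. With $\delta$ defined as in (7),

$$\mathbb E\{\Delta^2(i+1)\}=\big[1-(\kappa+2\eta)\delta\big]\,\mathbb E\{\Delta^2(i)\}+\kappa\,\mathbb E\{\mu^2(i)\}(\sigma_{z,1}^2+\sigma_{z,2}^2).$$

This sequence diverges when $\delta\le0$. For this network, condition (7) is thus necessary as well as sufficient. Other networks may remain stable beyond it.

For Gaussian regressors, $\mathbb E\{H_k^2\}=2R_{x,k}^2+\mathrm{tr}(R_{x,k})R_{x,k}$, so we may take $\kappa_k=\mathrm{tr}(R_{x,k})+2\rho(R_{x,k})$. In the Bernoulli model simulated in [2], $\mu_k(i)$ equals a constant $\mu_k>0$ with positive probability and is zero otherwise. Condition (7) then reads

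$$\mu_k<\frac2{\mathrm{tr}(R_{x,k})+2\rho(R_{x,k})+2\eta},$$

regardless of how often agents and links fail.

### B. Effect of truncating $\mathcal F$

Let $\bar\mu_k=\bar\mu>0$ for all $k$. In [2], the formulas are evaluated with

$$\widehat{\mathcal F}\triangleq\mathcal A_{\rm I}^\top\big[I-\bar\mu\,I\otimes_b(\mathcal R_x+\eta\mathcal Q)-\bar\mu\,(\mathcal R_x+\eta\mathcal Q)\otimes_bI\big]\tag{27}$$

in place of $\mathcal F$, and they are then only approximate. Stability of such truncated matrices for small step-sizes is known [1], [3]. Lemma 1 gives it too, along with an error bound.

Set $\rho_*=\max_k\rho(R_{x,k})$, $\lambda_*=\min_k\lambda_k$ and $\mu_{\max}=\max_k\mu_{\max,k}$. The matrix (27) has the form (13) for a network whose nodes are the pairs $(k,\ell)$, with:

- combination matrix $\mathbb E\{A(i)\otimes A(i)\}$;
- covariances $R_{x,k}\otimes I_L+I_L\otimes R_{x,\ell}$, whose eigenvalues lie in $[2\lambda_*,2\rho_*]$;
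- regularization strength $2\eta$ and weights $\frac12\mathbb E\{P(i)\otimes I_N+I_N\otimes P(i)\}$.

By Lemma 1, $\widehat{\mathcal F}$ is stable if $\bar\mu<1/(\rho_*+2\eta)$. If $\bar\mu\le1/(2\rho_*+4\eta)$, the quantity (7) for this network is at least $\bar\mu$, and so

$$\|\widehat{\mathcal F}\|_{\max}\le\sqrt{1-2\lambda_*\bar\mu}\le1-\lambda_*\bar\mu.$$

With $\mathcal G(i)=\mathcal R_x(i)+\eta\mathcal Q(i)$, the discarded term is $\mathcal F-\widehat{\mathcal F}=\mathcal A_{\rm I}^\top\mathcal M_{\rm I}\,\mathbb E\{\mathcal G(i)\otimes_b\mathcal G(i)\}$. The first factor has norm at most one, and the second is diagonal with entries in $[0,\mu_{\max}\bar\mu]$. Hence

$$\|\mathcal F-\widehat{\mathcal F}\|_{\max}\le C\mu_{\max}\bar\mu,\qquad C\triangleq\big\|\mathbb E\{\mathcal G(i)\otimes_b\mathcal G(i)\}\big\|_{\max},$$

where $C$ does not depend on the step-sizes.

Let $\widehat s(i)$ solve (21) with $\widehat{\mathcal F}$ in place of $\mathcal F$ and $\widehat s(0)=s(0)$. The matrix $\widehat{\mathcal F}^\top$ also preserves symmetry, so $\sigma^\top\widehat s(i)$ is the curve computed in [2]. We have

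$$\widehat s(i+1)-s(i+1)=\widehat{\mathcal F}\big(\widehat s(i)-s(i)\big)+(\widehat{\mathcal F}-\mathcal F)s(i).$$

Summing a geometric series, both in this recursion and in its limit, gives the last result.

*Lemma 3: (Truncation error)* Under Assumption 1, suppose that $\bar\mu_k=\bar\mu$ for all $k$ and $0<\bar\mu\le1/(2\rho_*+4\eta)$. Then, for all $i$,

$$\|\widehat s(i)-s(i)\|_{\max}\le\frac{C\mu_{\max}}{\lambda_*}\max_{j\le i}\|s(j)\|_{\max}.\tag{28}$$

If $\mathcal F$ is also stable, then $\|\widehat s(\infty)-s(\infty)\|_{\max}\le(C\mu_{\max}/\lambda_*)\|s(\infty)\|_{\max}$. ■

Every block of $s(i)$ has norm at most $\mathbb E\|\widetilde w(i)\|^2$. Under these conditions, the truncation therefore changes the steady-state network MSD by a relative amount of order $\mu_{\max}$.

## V. Conclusion

Under the independence model of [2] and with finite fourth-order moments, mean-square stability of asynchronous multitask diffusion LMS follows from the telescoping identity (19) whenever $\mathcal F$ is stable. The single-node inequality (11) gives explicit step-size conditions for this and for stability in the mean. Neither argument needs equal mean step-sizes or an approximation. Both use independence over time, and they do not cover temporally correlated regressors or link failures.
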